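# MULTIPLICATIVE CENSORING: EXACT RATES FOR TESTING THE SIGN OF A DENSITY DERIVATIVE OVER BESOV BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- From multiplicatively censored data, we test whether a density $f$ on $[0,1]$ satisfies $f^{(m)}\ge0$, where $m\geq 1$. No smoothness is assumed under the null hypothesis. Under the alternative, $f^{(m)}$ lies in a Besov ball $B^s_{r,q}(M)$ and its negative part is measured in $L_p$, with $p,r<\infty$ and $s>(1/r-1/p)_+$. We find the minimax separation rate up to constants, except when $m=p=1$ and $s\ge5$. One test attains it for all these balls and norms. The rate is the larger of an interior term and the boundary term $n^{-(1+1/p)/(2m+4)}$. In the dense zone the interior term is $(\ln n/n)^{s/(2s+2m+3)}(\ln n)^{-2s/(s+1)}$. On part of this zone, the same rate holds for testing the number of sign changes of $f^{(m)}$.

**Key-Words:**

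- *multiplicative censoring; bump detection; shape constraints; minimax testing; Besov balls; polynomial approximation.*

**AMS Subject Classification:**

- 62G10, 62G20.

## 1. INTRODUCTION

In the multiplicative censoring model of Vardi [18], the data are

$$Y_i=U_iX_i,\qquad i\in\{1,\dots,n\}. \tag{1.1}$$

The $U_i$ are uniform on $[0,1]$, the $X_i$ have an unknown density $f$ on $[0,1]$, and these $2n$ variables are independent and unobserved. Abbaszadeh, Chesneau and Doosti [1] bounded the $L_p$-risk of wavelet estimators of $f^{(m)}$ over Besov balls. For estimation under more general multiplicative errors, see [4] and [6].

The reason given in [1] for estimating derivatives is to find the bumps of $f$ and to assess its convexity. We ask how small such features can be and still be detected. For $m\ge1$, we test

$$\mathcal H_0:\ f^{(m)}\ge0\ \text{ on }(0,1)\qquad\text{against}\qquad \mathcal H_1(\rho):\ f^{(m)}\in B^s_{r,q}(M),\quad \|(f^{(m)})_-\|_p\ge\rho,$$

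where $v_-=\max(-v,0)$. For $m=1$ the null hypothesis contains every nondecreasing density, and for $m=2$ every convex one.

Two lines of work are close to this problem. The first scans local statistics over locations and scales; see [11], [3], [12] and [2]. Schmidt-Hieber, Munk and Dümbgen [17] developed it for deconvolution. They allow exponential errors, and hence (1.1) on a logarithmic scale. Such tests look for a feature that is significant on its own.

The second line concerns integral distances, for which many weak features can add up. In Gaussian white noise, Juditsky and Nemirovski [15] proved over Hölder classes that testing positivity, monotonicity or convexity is as hard as estimation, up to logarithmic factors. A logarithmic gap also remains in the bounds of [5] for testing an orthant. Exact rates for the related problem of estimating $L_p$-norms over Besov balls were obtained in [13], following [16] and [7].

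We determine the exact separation rate for $p,r<\infty$ and $s>(1/r-1/p)_+$, leaving out the case $m=p=1$, $s\ge5$. It is attained adaptively, and it has two features that the bounds of [1] do not have.

- In the dense zone, the interior term improves on the thresholding rate of [1] by the factor $(\ln n)^{-2s/(s+1)}$. This is a larger gain than the direct model suggests. It comes from the combination of ill-posedness with the sign constraint.
- The polynomial exponent never exceeds $(1+1/p)/(2m+4)$, however smooth the alternative is. This value reflects the scarcity of censored observations near $1$.

The upper bound rests on a multiscale Chebyshev polynomial that stays bounded on the nested masses of a positive measure. The lower bound hides many small dips behind a common compensating bump of random height.

Section 2 fixes the notation, and Section 3 defines the tests. The theorems are stated in Section 4 and proved in Section 5.

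## 2. KERNELS AND BESOV BALLS

Throughout, $L=\ln n$ and $\beta=m+3/2$. The Lebesgue measure of a set $A$ is $|A|$.

### 2.1. Kernels

Fix an even $C^\infty$ probability density $\phi$, nonincreasing on $[0,\infty)$, with compact support in $(-1,1)$. For $j\ge1$ and $x\in I_j=[2^{-j},1-2^{-j}]$, put

$$\phi_{j,x}(y)=2^j\phi(2^j(y-x)),\qquad v_j(x)=\int v\,\phi_{j,x}.$$

These kernels are nested:

$$0\le 2^{-j-1}\phi_{j+1,x}\le2^{-j}\phi_{j,x}. \tag{2.1}$$

We write $u=f^{(m)}$. This derivative and its sign are understood in the sense of distributions. Thus $u_j(x)=(-1)^m\int f\phi_{j,x}^{(m)}$ is defined for every density $f$.

### 2.2. Besov balls

Let $R=\lfloor s\rfloor+3$, and let $\omega_l(v,t)_r$ be the modulus of smoothness of order $l$ in $L_r([0,1])$. The ball $B^s_{r,q}(M)$ is defined by

$$\|v\|_{s,r,q}=\|v\|_r+\big\|(2^{is}\omega_R(v,2^{-i})_r)_{i\ge0}\big\|_{\ell_q}\le M.$$

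We use three standard facts; see [9] and [10].

**(B1)** Let $N_{i,k}$ be the B-splines of degree $R+1$ on the mesh $2^{-i}$, normalized to sum to one. Every $v\in B^s_{r,q}(M)$ has an expansion $v=\sum_{i\ge0}\sum_kd_{i,k}N_{i,k}$ such that the numbers
$$a_i=2^{is}\Big(2^{-i}\sum_k|d_{i,k}|^r\Big)^{1/r}$$
satisfy $\|(a_i)\|_{\ell_q}\le CM$.

**(B2)** Let $v\in B^s_{r,q}(M)$, $r\le P\le\infty$, $0<s'\le s-1/r+1/P$ and $l>s'$. Then $\omega_l(v,t)_P\le CMt^{s'}$. If $s-1/r>1$, then $v$ is $CM$-Lipschitz.

**(B3)** Let $v$ be a sum of smooth functions $w_k$ supported in nonoverlapping intervals of length $h$, with $\|w_k^{(l)}\|_\infty\le A_kh^{-l}$ for $l\le R$. Then
$$\|v\|_{s,r,q}\le C\mathcal A_h,\qquad \mathcal A_h=h^{-s}\Big(h\sum_kA_k^r\Big)^{1/r}.$$
A sum of such functions, over lengths $h$ in geometric progression of ratio $2$, has norm at most $C\|(\mathcal A_h)\|_{\ell_q}$.

## 3. TESTS

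### 3.1. Methodology

The density of $Y_1$ is $g(y)=\int_y^1f(x)x^{-1}dx$. In particular $yg(y)\le1$. Following the construction of the empirical coefficients in [1], set

$$k_{j,x}(y)=(-1)^m\big(y\,\phi_{j,x}^{(m)}(y)\big)'.$$

Conditioning on $X_1$ gives $\mathbb E\,k_{j,x}(Y_1)=u_j(x)$. Take two disjoint subsamples of size $n'=\lfloor n/2\rfloor$. Let $\tilde u_j(x)$ and $\hat u_j(x)$ be the averages of $k_{j,x}$ over the first and the second. The basic threshold is

$$t_j=\kappa\,2^{j\beta}\sqrt{L/n},$$

where $\kappa$ is a large constant depending only on $m$ and $\phi$.

We also estimate polynomials of the local averages. The *weight* of a monomial $z^a=\prod_{i\ge0}z_i^{a_i}$ is $\sum_i(i+1)a_i$. The weight of a polynomial $P=\sum_aP_az^a$ is the largest weight of its monomials, and $\|P\|=\sum_a|P_a|$. Let

$$\Sigma_N=\{z:\ 1\ge z_0\ge z_1\ge\dots\ge z_N\ge0\}.$$

For $j\ge\ln L$ with $2^j\le\sqrt n$, define $N_j=\lfloor j/(16m+32)\rfloor$ and

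$$S_j=\{x\in I_j:\ |\tilde u_{j+i}(x)|\le2t_{j+i}\ \text{ for }0\le i\le N_j\},$$

$$\xi_i(x)=\frac{2^{-i}u_{j+i}(x)}{3t_j},\qquad \psi_{i,x}=\frac{2^{-i}k_{j+i,x}}{3t_j}.$$

Cut $[0,1]$ into $\lceil2^{j/8}\rceil$ equal cells $\Gamma$. For a monomial $z^a=z_{i_1}\cdots z_{i_d}$ of weight at most $N_j$, put

$$M_{j,\Gamma,a}=\int_{S_j\cap\Gamma}\xi(x)^a\,dx.$$

Let $\hat M_{j,\Gamma,a}$ be the average of

$$h(y_1,\dots,y_d)=\int_{S_j\cap\Gamma}\prod_{l=1}^d\psi_{i_l,x}(y_l)\,dx \tag{3.1}$$

over all ordered $d$-tuples of distinct observations of the second subsample. For $d=0$ it equals $|S_j\cap\Gamma|$. Given the first subsample, it is unbiased for $M_{j,\Gamma,a}$.

### 3.2. Main tests

Fix $\alpha\in(0,1/2)$. Three rules produce intervals, which we call *negative flags*.

**(R1) Local rule.** For $2^j\le n^{3/4}$ and $x\in I_j$, flag $(x-2^{-j},x+2^{-j})$ if $\tilde u_j(x)<-t_j$.

**(R2) Boundary rule.** Define $j_1$ by $2^{j_1}\le n^{1/(2m+4)}<2^{j_1+1}$. Let $V_j=1+4^j\,\mathbb P(Y_1\ge1-3\cdot2^{-j})$, and let $\tilde V_j$ be its empirical version in the first subsample. For $2\le j\le j_1$ and $2^{-j}\le\min(x,1-x)\le2^{1-j}$, flag $(x-2^{-j},x+2^{-j})$ if

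$$\hat u_j(x)<-t'_j,\qquad t_j'=\kappa\,(\tilde V_j/\alpha)^{1/2}\,2^{-j_1}2^{3(j-j_1)/2}.$$

**(R3) Polynomial rule.** For $j$ and $\Gamma$ as in Section 3.1, flag the open $2^{-j}$-neighbourhood of $\Gamma$ in $(0,1)$ if some polynomial $P$ of weight at most $N_j$ satisfies

$$P\le0\ \text{ on }\Sigma_{N_j}\qquad\text{and}\qquad\sum_aP_a\hat M_{j,\Gamma,a}>2^{-j/4}\|P\|.$$

The test $T_n$ rejects $\mathcal H_0$ when there is at least one negative flag.

*Positive flags* are obtained by applying the same rules with $-k_{j,x}$ in place of $k_{j,x}$. Let $\hat k_n$ be the least number of points that cut $(0,1)$ into intervals none of which contains flags of both signs.

Neither $T_n$ nor $\hat k_n$ depends on $s,r,q,M$ or $p$.

**Remark 3.1.** Rule (R1) and the use of flags to count sign changes follow [11], [12] and [17]. Unbiased estimation of a polynomial of logarithmic degree is the method of [16] and [7]. It is combined with a pilot sample in [13]. Rule (R3) differs in using the joint moments of many scales, which are tied together by (2.1).

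## 4. RESULTS

Let $m\ge1$ and $M>0$. We use the following assumptions.

**(A1)** $1\le p,r<\infty$, $1\le q\le\infty$ and $s>(1/r-1/p)_+$.

**(A2)** If $m=p=1$, then $s<5$.

We assume neither boundary conditions on $f$ nor a bound on $g$. Define

$$\varphi_n=\begin{cases}
\left(\dfrac{\ln n}{n}\right)^{\frac{s}{2s+2m+3}}(\ln n)^{-\frac{2s}{s+1}}, & rs>\beta(p-r)\quad\text{(dense zone)},\\[3mm]
\left(\dfrac{\ln n}{n}\right)^{\frac{s-1/r+1/p}{2s-2/r+2m+3}}, & rs<\beta(p-r)\quad\text{(sparse zone)},\\[3mm]
\left(\dfrac{\ln n}{n}\right)^{\frac{s-1/r+1/p}{2s-2/r+2m+3}}(\ln n)^{\frac{(1-r/q)_+}{p}}, & rs=\beta(p-r)\quad\text{(critical case)},
\end{cases}$$

and

$$\rho_n=\max\Big(\varphi_n,\ n^{-\frac{1+1/p}{2m+4}}\Big).$$

**Theorem 4.1** (Upper bound for $T_n$). *For all large $n$,*
$$\sup_{f\in\mathcal H_0}\mathbb P_f(T_n\text{ rejects})\le\alpha.$$
*Under (A1) and (A2), there is $C>0$ such that, for all large $n$,*
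$$\sup_{f\in\mathcal H_1(C\rho_n)}\mathbb P_f(T_n\text{ accepts})\le\alpha.$$

**Theorem 4.2** (Lower bound). *Under (A1), there is $c>0$ such that, for all large $n$, no test of $\mathcal H_0$ against $\mathcal H_1(c\rho_n)$ has both maximal error probabilities at most $\alpha$.*

Under (A1) and (A2), $\rho_n$ is therefore the minimax separation rate, and adaptation costs at most a constant factor. The same statements hold for the hypothesis $f^{(m)}\le0$.

**Remark 4.1.** The exponent $2s/(s+1)$ can be read as follows. Let $H=(\ln n/n)^{1/(2s+2m+3)}$. The mass of $f^{(m)}$ in a window of length $H$ is known up to $H^{s+1}$. Under $\mathcal H_0$, this mass also bounds the mass of every smaller window inside it. Since the problem is ill-posed, that bound is much better than a direct measurement of the smaller window.

Polynomials of degree $\ln n$ resolve a fraction $(\ln n)^{-2}$ of an interval near its endpoint. A dip of width $h$ and depth $h^s$ is thus at the limit of detection when $h^{s+1}=H^{s+1}(\ln n)^{-2}$. This gives $h^s=\varphi_n$.

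By contrast, inserting the factor $(\ln n)^{-3/2}$ of the orthant lower bound [5] in the usual bias–variance balance would suggest $(n\ln^3n)^{-s/(2s+2m+3)}$. For $m=s=1$ and $p=r=2$, that guess is $n^{-1/7}(\ln n)^{-3/7}$. The true rate is $n^{-1/7}(\ln n)^{-6/7}$.

**Remark 4.2.** The lower bound $c\varphi_n$ remains true if the null hypothesis is restricted to the Besov ball. The proof for the boundary term uses a null density whose Besov norm may diverge. That term is the price of a level valid for all monotone or convex densities. For $m=1$ and $p=r=2$, the rate equals $n^{-1/4}$ for every $s\ge5/2$.

We now count bumps. Let $\mathcal H_{0,k}$ state that at most $k$ points cut $(0,1)$ into intervals on each of which $f^{(m)}\ge0$ or $f^{(m)}\le0$. Let $\mathcal H_{1,k}(\rho)$ state that $f^{(m)}\in B^s_{r,q}(M)$ and that $\|(\varsigma f^{(m)})_-\|_p\ge\rho$ for every step function $\varsigma$ with values $\pm1$ and at most $k$ jumps.

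**Theorem 4.3** (Number of sign changes). *Fix $k\ge0$. Assume (A1), $rs>\beta(p-r)$ and*
$$\frac{s}{2s+2m+3}<\frac{1+1/p}{2m+5}.$$
*There are $c,C>0$ such that the following holds for all large $n$. The test that rejects $\mathcal H_{0,k}$ when $\hat k_n>k$ has both maximal error probabilities at most $\alpha$ against $\mathcal H_{1,k}(C\varphi_n)$. No test has this property against $\mathcal H_{1,k}(c\varphi_n)$.*

**Perspectives.** When (A2) fails, lowering $s$ in Theorem 4.1 places the rate between $cn^{-1/3}$ and $n^{-1/3+\eta}$ for every $\eta>0$. We do not determine it exactly. The upper bound applies to $r=\infty$ by embedding, but we do not claim that it is sharp there. Finally, the constants in (R3) make its gain purely asymptotic, so we report no simulations. A version for moderate samples remains to be designed.

## 5. PROOFS

The constants $c,C>0$ do not depend on $n$, $j$ or $f$, and may change between occurrences. We take $n$ large. We first state three auxiliary results.

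**Proposition 5.1.** *For every density $f$ there is an event $\Omega$ of probability at least $1-\alpha$ on which, for all the indices used in (R1)–(R3),*

1. $|\tilde u_j(x)-u_j(x)|\le t_j$;
2. $\tilde V_j\le2V_j$ *and* $|\hat u_j(x)-u_j(x)|\le t_j'$;
3. $|\hat M_{j,\Gamma,a}-M_{j,\Gamma,a}|\le2^{-j/4}$.

**Proposition 5.2.** *There are absolute constants $J_0$ and $C$ with the following property. If $J\ge J_0$ and $K$ are integers with $2^J\le K^3$, there is a polynomial $Q(z_0,\dots,z_J)$ of weight at most $CK$ such that*
$$|Q|\le4\ \text{ on }\Sigma_J,\qquad \|Q^2-16\|\le e^{CK},$$
*and*
$$Q(z)\ge\tfrac12\exp\big(K\sqrt{|z_J|}/2\big)-1\quad\text{whenever } z_J\le0\text{ and }|z_i|\le2^{-i}\text{ for all }i.$$

A nonnegative kernel has order at most two. The next result shows that this limits its accuracy much less at points where $u$ is small.

**Proposition 5.3.** *Let $u\in B^s_{r,q}(M)$, with $(a_i)$ as in (B1). Let $0<\varrho\le r$ satisfy $s-1/\varrho<2$. There is $\eta_0\in(0,s\varrho/2]$ such that, with $b_j=\sum_i2^{-\eta_0|i-j|}a_i^\varrho$, for all $j\ge1$ and $y>0$,*
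$$\big|\{x\in I_j:\ |u(x)|\le4y,\ |u_j(x)-u(x)|>y\}\big|\le C\,b_j\,(2^{-js}/y)^\varrho.$$

Note that $b_j\le C$ and $b_{j+1}\le2^{\eta_0}b_j$. By the Young and Hölder inequalities,

$$\sum_{j\le CL}b_j\le CL^{(1-\varrho/q)_+}. \tag{5.1}$$

**Proof of Proposition 5.1:** *Assertion 1.* Since $y^2g(y)\le1$,

$$\|k_{j,x}\|_\infty\le C2^{j(m+2)},\qquad \mathbb E\,k_{j,x}^2(Y_1)\le2\|\phi_{j,x}^{(m)}\|_\infty^2+2\|\phi_{j,x}^{(m+1)}\|_2^2\le C2^{2j\beta}. \tag{5.2}$$

For $2^j\le n^{3/4}$ and large $\kappa$, Bernstein's inequality gives
$$\mathbb P(|\tilde u_j(x)-u_j(x)|>t_j/2)\le2n^{-4}.$$
Both $\tilde u_j$ and $u_j$ are $C2^{j(m+3)}$-Lipschitz. A union bound on a grid of mesh $n^{-2}$ proves assertion 1 with probability $1-o(1)$.

Bernstein's inequality also gives $V_j/2\le\tilde V_j\le2V_j$ for all $j\le j_1$ with probability $1-o(1)$, because $n4^{-j_1}\ge n^{2/3}$. We condition on a first subsample with these properties.

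*Assertion 2.* For $x$ as in (R2), the variables $k_{j,x}(Y_1)$ and $2^{-j}\partial_xk_{j,x}(Y_1)$ have second moments at most $C2^{j(2m+2)}V_j$. Near $0$ this holds because $y\le3\cdot2^{-j}$ on their supports. Near $1$ it follows from the definition of $V_j$.

On an interval $W$,
$$\sup_WZ^2\le2|W|^{-1}\int_WZ^2+2|W|\int_W(Z')^2.$$
Hence $\mathbb E\sup_x|\hat u_j(x)-u_j(x)|^2\le Cn^{-1}2^{j(2m+2)}V_j$. By Markov's inequality, assertion 2 fails with probability at most
$$C\alpha\kappa^{-2}\sum_{j\le j_1}2^{(j-j_1)(2m-1)}\le\alpha/2.$$

*Assertion 3.* On $S_j$ we have $|\xi_i|\le2^{i\beta}$. By (5.2), $\mathbb E\,\psi_{i,x}^2(Y_1)\le2^{2i\beta}n'/L$ for large $\kappa$.

Let $A\subset\{1,\dots,d\}$ have $l\ge1$ elements. Let $h_A$ be the conditional expectation of (3.1) given the arguments indexed by $A$. For fixed arguments, its integrand vanishes outside an interval of length $2^{1-j}$. The Cauchy–Schwarz inequality gives

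$$\mathbb E\,h_A^2\le2^{1-j}\,2^{2\beta(i_1+\dots+i_d)}(n'/L)^l.$$

The same quantity bounds the covariance of two terms of $\hat M_{j,\Gamma,a}$ that share exactly $l$ observations. The proportion of such pairs is at most $\binom dl(d/n')^l$. Since $d\le N_j\le L$,

$$\operatorname{Var}\hat M_{j,\Gamma,a}\le2^{1-j}\,2^{2\beta(i_1+\dots+i_d)}\,2^d\le2^{1-j+2\beta N_j}.$$

There are at most $2^{N}$ monomials of weight at most $N$, and $(2\beta+1)N_j\le j/8$. By Chebyshev's inequality, assertion 3 fails at level $j$ with probability at most $4\cdot2^{-j/4}$. The sum over $j\ge\ln L$ tends to zero. □

**Proof of Proposition 5.2:** We apply de la Vallée Poussin means to a Chebyshev polynomial, on a decreasing sequence of intervals whose endpoints are themselves variables.

*The operators.* Let $y>0$ and let $d<D$ be positive integers. Given a polynomial in $z$, substitute $z=y\sin^2(\theta/2)$ and average the partial Fourier sums of orders $d,\dots,D-1$. This defines a linear operator $\mathcal V$ on polynomials with three properties.

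- It fixes polynomials of degree at most $d$, and its values have degree less than $D$.
- Its norm for the supremum on $[0,y]$ is at most $(D+d)/(D-d)$. Indeed it equals $(DF_D-dF_d)/(D-d)$, where the Fejér means $F_l$ are contractions.
- By scaling, and since it never raises degrees, $\mathcal V(z^l)$ is a homogeneous polynomial of degree $l$ in $(y,z)$.

For $0\le i<J$, let $\mathcal V_i$ be this operator with parameters

$$y_i=z_i+6\cdot2^{-i/2},\qquad d_i=\lceil10K2^{-i/4}\rceil,\qquad D_i=(i+2)^2d_i.$$

Let $\mathsf T_K$ be the Chebyshev polynomial of degree $K$. Put $T(z)=\mathsf T_K(1-2z/9)$ and

$$Q(z_0,\dots,z_J)=(\mathcal V_{J-1}\cdots\mathcal V_0T)(z_J).$$

*Weight.* By homogeneity, $Q$ is a polynomial. Each of its monomials satisfies $\sum_la_l\le K$ and $\sum_{l>i}a_l<D_i$. Its weight is therefore at most
$$K+\sum_{i<J}D_i\le CK+(J+2)^3\le CK.$$

*Bound on $\Sigma_J$.* There, $9\ge y_0\ge\dots\ge y_{J-1}\ge z_J\ge0$, and $|T|\le1$ on $[0,9]$. Hence

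$$|Q|\le\prod_{l\ge2}\frac{l^2+1}{l^2-1}=\frac{\sinh\pi}{\pi}<4.$$

*Coefficients.* The set $\Sigma_J$ contains the box $\prod_i[2^{-i-1},2^{-i}]$. Expand a polynomial $P$ of weight $w$ in the basis $\prod_i\mathsf T_{a_i}(2^{i+2}z_i-3)$. There are at most $2^w$ terms, with coefficients at most $2^w\sup_{\Sigma_J}|P|$. Each basis polynomial has norm at most $\prod_i(3(2^{i+2}+3))^{a_i}\le32^w$. Thus $\|P\|\le128^w\sup_{\Sigma_J}|P|$, which we apply to $Q^2-16$.

*Growth.* Suppose $|z_i|\le2^{-i}$ for all $i$. Then $5\cdot2^{-i/2}\le y_i\le7\cdot2^{-i/2}$, so the $y_i$ are again decreasing.

The coefficient of $z^l$ in $T$ has modulus at most $(2K/3)^{2l}/(2l)!$. On $|z|\le y_i$, the Taylor polynomial of $T$ of degree $d_i$ therefore has error at most

$$\sum_{l>d_i}\big(eK2^{-i/4}/l\big)^{2l}\le e^{-d_i}.$$

It follows that $|\mathcal V_iT-T|\le3e^{-d_i}$ on $[0,y_i]$. Now

$$\mathcal V_{J-1}\cdots\mathcal V_0T-T=\sum_{i<J}\mathcal V_{J-1}\cdots\mathcal V_{i+1}(\mathcal V_iT-T).$$

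Put $d=d_{J-1}$, and let $T^\flat$ be the Taylor polynomial of $T$ of degree $d$. The polynomial $\mathcal V_{J-1}\cdots\mathcal V_0T-T^\flat$ has degree at most $D=(J+1)^2d$ and is bounded by $13Je^{-d}$ on $[0,y_{J-1}]$.

By the extremal property of Chebyshev polynomials, extrapolation to $z_J\in[-2^{-J},0]$ multiplies this bound by at most

$$\exp\big(2D\sqrt{|z_J|/y_{J-1}}\big)\le\exp\big(2(J+1)^22^{-J/4}d\big)\le e^{d/2}$$

when $J\geq J_0$. Since $d\ge10\cdot2^{J/12}$, we obtain $|Q(z)-T(z_J)|\le1$ for large $J_0$. Finally,

$$T(z_J)=\cosh\big(2K\operatorname{arsinh}(\sqrt{|z_J|}/3)\big)\ge\tfrac12\exp\big(K\sqrt{|z_J|}/2\big).\qquad\square$$

**Proof of Proposition 5.3:** Put $\ell=2^{-j}$, and let $v$ be the part of the expansion (B1) with $i\le j$. Since $\phi$ is even, Taylor's formula gives

$$v_j-v=\sum_{l=2}^{R-1}c_l\ell^lv^{(l)}+\mathcal R,\qquad\|\mathcal R\|_{L_r(I_j)}\le C\ell^R\|v^{(R)}\|_r.$$

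The $L_r(I_j)$-norms of $u-v$, $u_j-v_j$ and $\mathcal R$ are at most

$$C\ell^s\Big(\sum_{i>j}2^{-(i-j)s}a_i+\sum_{i\le j}2^{-(j-i)(R-s)}a_i\Big)\le C\ell^sb_j^{1/\varrho}$$

if $\eta_0$ is small. Apply Markov's inequality together with $\min(1,t^r)\le t^\varrho$. Outside a set of measure $Cb_j(\ell^s/y)^\varrho$, these three functions are bounded by $y/6$. It remains to bound the measure of

$$A=\{x:\ |v(x)|\le5y,\ \ \ell^l|v^{(l)}(x)|\ge3c_0y\text{ for some }2\le l<R\},$$

where $c_0>0$ is a constant.

Choose $\eta>0$ with $\varrho(s-2+\eta)<1$. Call a term $d_{i,k}N_{i,k}$ of $v$ *large* if
$$|d_{i,k}|>c_1y\,2^{(j-i)(2-\eta)},$$
and *small* otherwise. For small $c_1$, every sum $w$ of small terms satisfies $\ell^l\|w^{(l)}\|_\infty\le c_0y$ for $2\le l<R$. So each $x\in A$ lies in the support of a large term. Assign $x$ to such a term whose level $i$ is maximal.

Fix a large term of level $i$. Near each point assigned to it, $v=\Pi+w$, where $\Pi$ contains all terms of levels at most $i$, and $w$ contains all small terms of higher levels. On the support of the fixed term, $\Pi$ consists of a bounded number of polynomial pieces. There, the set $\{\ell^l|\Pi^{(l)}|\ge2c_0y\}$ is a union of a bounded number of intervals. On each of them, $\ell^l|(\Pi+w)^{(l)}|\ge c_0y$.

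We use the sublevel inequality (see [8]): if $|F^{(l)}|\ge\lambda$ on an interval, then $\{|F|\le t\}$ has measure at most $C_l(t/\lambda)^{1/l}$ in it. The points assigned to one term thus have measure at most $C\ell$.

The number of large terms of level $i$ is at most $C2^i\big(2^{-is}a_i/(y2^{(j-i)(2-\eta)})\big)^\varrho$. Therefore

$$|A|\le C(\ell^s/y)^\varrho\sum_{i\le j}a_i^\varrho\,2^{-(j-i)(1-\varrho(s-2+\eta))}\le Cb_j(\ell^s/y)^\varrho$$

for small $\eta_0$. □

**Proof of Theorem 4.1:** We work on $\Omega$.

*Level.* Suppose $u\ge0$ on an open interval $\mathcal I$. By Proposition 5.1, rules (R1) and (R2) produce no negative flag inside $\mathcal I$.

Consider a cell $\Gamma$ whose neighbourhood lies in $\mathcal I$. For $x\in S_j\cap\Gamma$ we have $\xi_0(x)\le1$, so (2.1) gives $\xi(x)\in\Sigma_{N_j}$. If $P\le0$ on $\Sigma_{N_j}$, then $\sum_aP_aM_{j,\Gamma,a}\le0$. By assertion 3, the cell is not flagged. Thus $\mathcal I$ contains no negative flag, which proves the first claim.

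*Power.* Let $u\in B^s_{r,q}(M)$, and suppose that $\mathcal I=(0,1)$ contains no negative flag. We show that $\|u_-\|_{L_p(\mathcal I)}\le C\rho_n$. Put

$$e_d=\frac{s}{2s+2\beta},\qquad e_b=\frac{1+1/p}{2m+4},\qquad e(\sigma)=\frac{\sigma+1/p}{2\sigma+2\beta}.$$

The function $e$ is increasing, and $e(1)<e_b\le e(2)$, with equality only if $m=p=1$. Hence (A2) gives $\min(e_d,e_b)<e(2)$.

We choose $\varrho\le r$ and set $\sigma=s-1/\varrho$. If $s-1/r<2$, take $\varrho=r$. Otherwise choose $\varrho$ so that $1<\sigma<2$ and $e(\sigma)>\min(e_d,e_b)$. In the latter case, replacing $r$ by $\varrho$ in $\varphi_n$ either leaves it unchanged, if $e_d<e(\sigma)$, or gives a quantity that is $o(n^{-e_b})$. So it suffices to prove the bound with $\varrho$ in place of $r$ in $\varphi_n$.

Write

$$\delta_n=(L/n)^{e_d},\qquad\zeta_n=(L/n)^{e(\sigma)},\qquad p_*=\varrho(s+\beta)/\beta.$$

The dense, sparse and critical cases are $p<p_*$, $p>p_*$ and $p=p_*$. Equivalently, $e_d$ is less than, greater than or equal to $e(\sigma)$. For every $j$,

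$$(2^{-js}/t_j)^\varrho\asymp(\delta_n/t_j)^{p_*}. \tag{5.3}$$

Choose $j_*$ with $t_*:=t_{j_*}\asymp2^{-j_*\sigma}$. Then

$$2^{j_*}\le Cn^{1/3},\qquad t_*^p\,2^{-j_*}\asymp\zeta_n^p,\qquad(\delta_n/t_*)^{p_*}\asymp2^{-j_*}. \tag{5.4}$$

Below, $\epsilon$ runs over the powers of two. We put $E_\epsilon=\{x\in\mathcal I:-2\epsilon\le u(x)<-\epsilon\}$, and $j(\epsilon)$ is the largest $j$ with $t_j\le\epsilon/4$.

*Step 1: deep dips.* We claim that, for $\epsilon_0\ge\delta_n$,

$$\sum_{\epsilon\ge\epsilon_0}\epsilon^p|E_\epsilon|\le C\sum_{\epsilon_0\le\epsilon\le Ct_*}b_{j(\epsilon)}\,\epsilon^p(\delta_n/\epsilon)^{p_*}+C\zeta_n^p+Cn^{-pe_b}\mathbf 1_{\{\sigma>1\}}. \tag{5.5}$$

By (R1), $u_j(x)\ge-2t_j$ whenever $2^j\le n^{3/4}$ and $x$ is at distance at least $2^{-j}$ from the ends of $\mathcal I$.

Suppose first that $\sigma<1$, and let $\delta_n\le\epsilon\le Ct_*$. Apart from two end strips of length $2^{-j(\epsilon)}$, points of $E_\epsilon$ satisfy $u_{j(\epsilon)}-u>\epsilon/2$. Proposition 5.3 and (5.3) give

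$$|E_\epsilon|\le Cb_{j(\epsilon)}(\delta_n/\epsilon)^{p_*}+2^{1-j(\epsilon)}.$$

Since $p>1/\beta$, the strips contribute at most $Ct_*^p2^{-j_*}\le C\zeta_n^p$ to the sum.

For larger depths, choose a finite $P\ge\max(p,r)$ with $0<\sigma+1/P<1$. This is possible by (A1). Let $x'$ be the point nearest to $x$ among the points of $\mathcal I$ at distance at least $2^{-j_*}$ from its ends. By (B2) with first differences, $x\mapsto u_{j_*}(x')-u(x)$ has $L_P$-norm at most $C2^{-j_*(\sigma+1/P)}$. This function exceeds $u_-/2$ wherever $u_->4t_*$. Hence

$$\int_{\mathcal I}u_-^p\,\mathbf 1_{\{u_->4t_*\}}\le Ct_*^{p-P}2^{-j_*(\sigma P+1)}\le C\zeta_n^p.$$

This proves (5.5) for $\sigma<1$.

Suppose now that $1\le\sigma<2$. Put $h_1=2^{-j_1}$ and $t(x)=\min(x,1-x)$. We have $\|f\|_\infty\le C(\|f\|_1+\|u\|_1)\le C$. Thus $g(y)\le C(1-y)$ for $y\ge1/4$, and $V_j\le C$. By (R2),

$$u_j(x)\ge-Ch_1\big(h_1/t(x)\big)^{3/2}\qquad\text{if }2^{-j}\le t(x)\le2^{1-j},\quad2\le j\le j_1. \tag{5.6}$$

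For a large constant $C'$, let $Z$ be the set of points with $t(x)\le h_1$ or $u_-(x)\le C'h_1(h_1/t(x))^{3/2}$.

If $\sigma>1$, then $u$ is Lipschitz, and (5.6) with $j=j_1$ gives $u_-\le Ch_1$ on $\{t\le h_1\}$. So
$$\int_Zu_-^p\le Ch_1^{p+1}\le Cn^{-pe_b}.$$
If $\sigma=1$, the same argument gives the bound $Ch_1^{\sigma'p+1}$ for every $\sigma'<1$. For $\sigma'$ close to $1$ this is $O(\zeta_n^p)$, because $e_b>e(1)$.

Let $x\in E_\epsilon\setminus Z$ with $\epsilon\le Ct_*$. Use (R1) if $t(x)\ge2^{-j(\epsilon)}$, and (5.6) otherwise. In both cases $u_j(x)-u(x)>\epsilon/2$ for some $j\ge j(\epsilon)$. Summing Proposition 5.3 over these $j$ gives
$$|E_\epsilon\setminus Z|\le Cb_{j(\epsilon)}(\delta_n/\epsilon)^{p_*}.$$

For any $\epsilon\ge4t_*$, the same argument yields such a $j$ with $j\ge j_*$. But (B2) with second differences gives $|u_j-u|\le C2^{-j\sigma}\le Ct_*$. So $E_\epsilon\setminus Z$ is empty once $\epsilon$ exceeds a constant multiple of $t_*$. This completes the proof of (5.5).

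*Step 2: sparse and critical cases.* Take $\epsilon_0=\delta_n$. The depths below $\epsilon_0$ contribute $O(\delta_n^p)=O(\zeta_n^p)$. If $p>p_*$, the sum on the right of (5.5) is $O(\zeta_n^p)$ by (5.4). If $p=p_*$, it is $O(\delta_n^pL^{(1-\varrho/q)_+})$ by (5.1), since each value of $j(\epsilon)$ occurs a bounded number of times. Both bounds are as required.

*Step 3: shallow dips in the dense case.* Put $\gamma=2s/(s+1)$, so that $\varphi_n=\delta_nL^{-\gamma}$ and $\zeta_n=o(\varphi_n)$. Choose $\eta\in(0,1)$ with $p':=(1-\eta)p_*>p$. Write $\epsilon=\tau\varphi_n$.

The depths with $\tau<1$ contribute $O(\varphi_n^p)$. If $\tau^\eta\ge L^\gamma/4$, then $\epsilon/\delta_n\ge\tau^{1-\eta}/4\ge1$. Over these depths, the sum on the right of (5.5) is at most $C\varphi_n^p\sum\tau^{p-p'}\le C\varphi_n^p$. It remains to prove

$$|E_\epsilon|\le C\tau^{-p'}\qquad\text{when }1\le\tau^\eta\le L^\gamma/4. \tag{5.7}$$

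Let $j$ be the least integer with $t_j\ge\tau^{1-\eta}\delta_n$. Then $\epsilon\le t_j/4$ and $2^j=n^{1/(2s+2\beta)+o(1)}$, so this level is used in (R3). Set

$$J=\Big\lceil\frac{2}{s+1}\log_2L\Big\rceil,\qquad\text{so that}\quad2^{Js}\asymp L^\gamma,\quad2^JL^\gamma\asymp L^2.$$

Call $x\in E_\epsilon\cap I_j$ *regular* if

$$|u_{j+i}(x)-u(x)|\le t_j/2\ \text{ for all }i\ge0,\qquad|u_{j+J}(x)-u(x)|\le\epsilon/2.$$

By Proposition 5.3 and (5.3), the other points of $E_\epsilon\cap I_j$ have measure at most

$$C(2^{-js}/t_j)^\varrho+C(2^{-js}L^{-\gamma}/\epsilon)^\varrho\le C\tau^{-p'}.$$

At a regular point, $|u_{j+i}(x)|\le t_j$ for every $i\geq 0$. Consequently $x\in S_j$, and

$$|\xi_i(x)|\le2^{-i},\qquad\xi_J(x)\le-\frac{2^{-J}\epsilon}{6t_j}\le-c\,\tau^\eta L^{-2}.$$

Apply Proposition 5.2 with $K=\lfloor c_2L\rfloor$. For small $c_2$, the polynomial $P=Q^2-16$ has weight at most $N_j$ and norm at most $2^{j/8}$. It is nonpositive on $\Sigma_{N_j}$. For every unflagged cell, assertion 3 of Proposition 5.1 gives

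$$\int_{S_j\cap\Gamma}P(\xi(x))\,dx\le2\cdot2^{-j/4}\|P\|\le2\cdot2^{-j/8}.$$

Let $W$ be the union of the cells whose neighbourhoods lie in $\mathcal I$. Summing over them yields $\int_{S_j\cap W}Q(\xi)^2\le20$.

At regular points, $Q(\xi)\ge\frac12\exp(c\tau^{\eta/2})-1$. Those in $W$ therefore have measure at most $C\exp(-c\tau^{\eta/2})\le C\tau^{-p'}$. Finally,
$$|\mathcal I\setminus(W\cap I_j)|\le C2^{-j/8}\le C\tau^{-p'},$$
because $\tau$ is bounded by a power of $L$. This proves (5.7) and the theorem. □

**Proof of Theorem 4.2:** It suffices to construct two priors that give mass $1-o(1)$ to $\mathcal H_0$ and to $\mathcal H_1(\rho)$, and whose induced laws of the data are arbitrarily close in total variation. We do this separately for $\rho\asymp\varphi_n$ and for $\rho\asymp n^{-e_b}$.

Let $\mathcal J^m$ denote $m$-fold integration from $0$, and put

$$f_u=1+\mathcal J^mu-\int_0^1\mathcal J^mu.$$

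Then $f_u^{(m)}=u$. If $\|u\|_1\le1/4$, then $f_u\ge1/2$ is a density. The corresponding density $g_u$ of $Y_1$ satisfies $g_u(y)\ge(1-y)/2$. We need two lemmas.

**Lemma 5.1.** *Let $[x_0,x_0+H]\subset[1/4,3/4]$, and let $\omega$ be smooth and supported in $[x_0,x_0+H/3]$. There is a smooth $\omega^\sharp$ supported in $[x_0+H/2,x_0+3H/4]$ such that $\Psi=g_{u+\omega+\omega^\sharp}-g_u$ is supported in $[x_0,x_0+H]$, and*
$$\|(\omega^\sharp)^{(l)}\|_\infty\le C_l\|\omega\|_1H^{-1-l},\qquad\|\Psi\|_\infty\le C\|\omega\|_1H^m.$$

*Proof.* Let $G(y)=-\int_0^yx^{-1}\mathcal J^m\omega(x)\,dx$, so that $-(yG')^{(m)}=\omega$. On $[x_0,x_0+H]$ we have $|G|\le C\|\omega\|_1H^m$. On its last two thirds, $\mathcal J^m\omega$ is a polynomial, and $|G^{(l)}|\le C_l\|\omega\|_1H^{m-l}$ for all $l$.

Multiply $G$ by a smooth cutoff that passes from $1$ to $0$ on $[x_0+H/2,x_0+3H/4]$. Subtract a multiple of a bump in that interval to make the integral zero, and call the result $\Psi$. Put $\omega^\sharp=-(y\Psi')^{(m)}-\omega$.

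The function $-y\Psi'$ has integral zero, so it is the change in $f_u$. The change in $g_u$ is then $\Psi$. The bounds follow from the Leibniz rule. □

The next lemma is a version of the moment-matching priors of [15] and [5]. It also controls the $r$-th moments, which is what a Besov constraint requires (compare [13]).

**Lemma 5.2.** *For every $K\ge1$ there are probability measures $\pi_0$ on $[0,K^2]$ and $\pi_1$ on $\{-1\}\cup[0,K^2]$ with the same first $K$ moments, such that $\pi_1(\{-1\})\ge c_r>0$ and $\int|\theta|^rd\pi_i\le C_r$.*

*Proof.* Take as nodes $1,4,\dots,K^2$, together with $R'=\lceil r\rceil+1$ fixed distinct points of $[0,1/2]$. Lagrange interpolation gives weights $\lambda_z$ with $P(-1)=\sum_z\lambda_zP(z)$ for every polynomial of degree at most $K$.

The weights at the fixed nodes are bounded, since $\prod_{l\geq 1}(l^2+1)/(l^2-1/2)<\infty$. At the other nodes,

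$$|\lambda_{i^2}|\le C\Big(\frac3{i^2}\Big)^{R'}\prod_{l\le K,\ l\ne i}\frac{l^2}{|l^2-i^2|}=C\Big(\frac3{i^2}\Big)^{R'}\frac{2K!^2}{(K-i)!(K+i)!}\le Ci^{-2R'}.$$

Hence $\sum_z|\lambda_z|(1+z^r)\le C$. Normalize the measures $\sum_z(\lambda_z)_+\delta_z$ and $\delta_{-1}+\sum_z(\lambda_z)_-\delta_z$, which have equal mass. □

From now on, $\chi\ge0$ is a fixed nonzero smooth bump supported in $[0,1]$. The amplitude $c_0>0$ is small, and the constants $C$ do not depend on it.

*Dense zone: the priors.* Cut $[1/4,3/4]$ into blocks $b=[x_b,x_b+H]$ with $H\asymp(L/n)^{1/(2s+2\beta)}$. Put

$$K=\lceil11L\rceil,\qquad D=\lceil L^{2/(s+1)}\rceil,\qquad h=H/(3D).$$

Then $h^s\asymp\varphi_n$ and $h^{s+1}\asymp H^{s+1}L^{-2}$. Cut the first third of each block into $D$ slots $[x_i,x_i+h]$, and set $\omega_i=c_0h^s\chi((\cdot-x_i)/h)$. Lemma 5.1, applied on the block, provides $\omega_i^\sharp$ and $\Psi_i$ with

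$$|\omega_i^\sharp|\le A:=C_1c_0h^{s+1}/H,\qquad nK^4\int\Psi_i^2\le Cc_0^2L. \tag{5.8}$$

Let $\chi_1\ge0$ be smooth, supported in $[1/3,1]$ and equal to $1$ on $[0.4,0.8]$. Put $\chi_b=A\chi_1((\cdot-x_b)/H)$.

Draw the $\theta_i$ independently, from $\pi_0$ for the null prior and from $\pi_1$ for the alternative prior. With independent standard normal variables $\mathcal N_b$, define

$$W_b=\sum_{i\in b}\theta_i+K^2\Big(2+\frac{\mathcal N_b}{\sqrt{2L}}\Big).$$

Let $B_b$ be the projection of $W_b$ onto $[0,(D+3)K^2]$, and set

$$u=\sum_b\Big(B_b\chi_b+\sum_{i\in b}\theta_i(\omega_i+\omega_i^\sharp)\Big).$$

For all values of these variables, $\|u\|_\infty\le H^sL^C$. So $f_u$ is always a density.

With probability $1-o(1)$ under either prior,
$$\max_b|\mathcal N_b|\le\sqrt{2L},\qquad h\sum_i|\theta_i|^r\le C.$$
The second bound follows from Chebyshev's inequality, because $|\theta_i|\le K^2$ and $1/h$ grows like a power of $n$. On this event $B_b=W_b$, and

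$$K^2\le B_b-\sum_{i\in b}\theta_i\le3K^2,\qquad B_b\ge K^2/2. \tag{5.9}$$

Under the null prior, (5.8) and (5.9) imply $u\ge0$.

We check the Besov constraint on the same event. By (B3), $\sum_i\theta_i\omega_i$ has norm at most $Cc_0$. The rest of $u$ is smooth at scale $H$, and its amplitude on $b$ is at most
$$Cc_0H^sL^{-2}\Big(K^2+\sum_{i\in b}|\theta_i|\Big).$$
Jensen's inequality gives $H\sum_b(\sum_{i\in b}|\theta_i|)^r\le CD^r\le CL^{2r}$. By (B3) again, $\|u\|_{s,r,q}\le Cc_0\le M$.

Under the alternative prior, a proportion at least $c_r/2$ of the $\theta_i$ equal $-1$, with probability $1-o(1)$. Then $\|u_-\|_p\ge ch^s\ge c\varphi_n$.

*Dense zone: the distance.* Reveal $W=(W_b)$ together with the data. This can only increase the total variation distance. Change the laws of the $\theta_i$ from $\pi_0$ to $\pi_1$ one at a time, conditioning on all the other coordinates. As a function of $\theta=\theta_i$, the joint density of $(W,Y_1,\dots,Y_n)$ is

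$$p_\theta(w,y)=\gamma_\theta(w)\prod_{l=1}^n\big(g^w(y_l)+\theta\Psi_i(y_l)\big).$$

Here $\gamma_\theta$ is a Gaussian density in which $\theta$ shifts one coordinate of variance $K^4/(2L)$. The density $g^w$ does not depend on $\theta$, and it is at least $1/8$ on the support of $\Psi_i$.

The function $p_\theta$ is entire in $\theta$. For complex $\theta$ with $|\theta|=eK^2$,
$$\int|\gamma_\theta|=\exp\big(L(\operatorname{Im}\theta)^2/K^4\big)\le e^{8L}.$$
Since $\int\Psi_i=0$, the Cauchy–Schwarz inequality and (5.8) give, for small $c_0$,

$$\Big(\int|g^w+\theta\Psi_i|\Big)^n\le\Big(1+8|\theta|^2\int\Psi_i^2\Big)^{n/2}\le e^{L}.$$

By Cauchy's formula, the $l$-th Taylor coefficient of $p_\theta$ has $L_1$-norm at most $e^{9L}(eK^2)^{-l}$. The first $K$ moments of $\pi_0$ and $\pi_1$ agree, so

$$\Big\|\int p_\theta\,d(\pi_0-\pi_1)(\theta)\Big\|_1\le2\sum_{l>K}e^{9L-l}\le2n^{-2}.$$

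There are fewer than $n$ coordinates. The total variation distance therefore tends to zero.

*Sparse zone and critical case.* We use the second-moment method for sparse mixtures (see [14]), with the null density $f=1$. Put $\sigma=s-1/r$ and $h_*=(L/n)^{1/(2\sigma+2\beta)}$.

A *dip of width $h$* is a function $\omega+\omega^\sharp$ from Lemma 5.1, with $H=h$ and
$$\omega=-c_0\sqrt{L/n}\;h^{-\beta}\chi\big(3(\cdot-x_0)/h\big).$$
Its perturbation $\Psi$ satisfies $n\int\Psi^2/g_0\le Cc_0^2L$.

In the sparse zone, and in the critical case with $q\le r$, use one dip of width $h_*$. Its Besov norm is at most $Cc_0$, and its negative part has $L_p$-norm at least $ch_*^{\sigma+1/p}=c\varphi_n$.

In the critical case with $q>r$, put $i_0=\lfloor c_3L\rfloor$ for a small $c_3>0$. For each $i_0\le i\le2i_0$, use $\lceil2^{ir(\sigma+\beta)}L^{-r/q}\rceil$ dips of width $2^ih_*$, all with disjoint supports. Each width has $\mathcal A_h\le Cc_0L^{-1/q}$ in (B3), so their sum $u$ has norm at most $Cc_0$. Since $r(\sigma+\beta)+1=\beta p$,

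$$\|u_-\|_p^p\ge c\,h_*^{\sigma p+1}L^{1-r/q}=c\,\varphi_n^p.$$

In either construction, let $k$ be the number of dips. For small $c_3$, we have $k\le h_*^{-1/4}$ and $kh\le h_*^{3/4}$ for every width $h$ used. Cut $[1/4,3/4]$ into $k$ equal parts. Place one dip in each part, independently and uniformly among at least $h_*^{-1/2}$ disjoint positions.

Let $\Psi$ and $\Psi^\circ$ be two independent copies of the total perturbation. For small $c_0$, the second moment of the mixture likelihood ratio is at most

$$\mathbb E\exp\Big(n\int\Psi\Psi^\circ/g_0\Big)\le\big(1+h_*^{1/2}e^{Cc_0^2L}\big)^k\le\exp\big(h_*^{1/8}\big)\longrightarrow1.$$

Again the total variation distance tends to zero.

*Boundary term.* Put $H=n^{-1/(2m+4)}$. For a small fixed $\eta>0$, let $u^1(x)=c_0(1-\eta H-x)$. This function lies in the Besov ball, and $\|u^1_-\|_p\asymp H^{1+1/p}$.

Choose a smooth $\Phi$ on $(-\infty,0]$ with integral zero, vanishing for $z\le-1$ and equal to $-z^{m+1}/(m+1)!$ on $[-1/2,0]$. Put

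$$\Psi(x)=2c_0\eta H^{m+2}\,\Phi\big((x-1)/H\big),\qquad u^0=u^1-(x\Psi')^{(m)}.$$

On $[1-H/2,1]$ we have $u^0-u^1\ge c_0\eta H$. On $[1-H,1-H/2]$ we have $|u^0-u^1|\le Cc_0\eta H\le u^1$ for small $\eta$. Elsewhere $u^0=u^1>0$. Thus $u^0\ge0$.

Since $\Psi(1)=\int\Psi=0$, we have $g_{u^0}-g_{u^1}=\Psi$. Moreover $|\Psi(x)|\le Cc_0H^{m+1}(1-x)$ on $[1-H,1]$. Hence

$$n\int\Psi^2/g_{u^1}\le Cc_0^2\,nH^{2m+4}=Cc_0^2.$$

The two laws of the data are arbitrarily close for small $c_0$. Theorem 4.2 is proved. □

**Proof of Theorem 4.3:** The event $\Omega$ is unchanged when $k_{j,x}$ changes sign. On it, an interval where $u$ has constant sign cannot contain flags of both signs. Thus $\hat k_n\le k$ under $\mathcal H_{0,k}$.

Now let $u\in B^s_{r,q}(M)$, and suppose that $\Omega$ holds and $\hat k_n\le k$. The assumptions say that $e_d<\min(e(s-1/r),e(1))$. We can therefore choose $\varrho\le r$ so that $\sigma=s-1/\varrho<1$ and $e_d<e(\sigma)$. If $s-1/r<1$, take $\varrho=r$. Otherwise take $\sigma$ close to $1$.

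Consider one of the at most $k+1$ intervals $\mathcal I$ in the definition of $\hat k_n$. By symmetry, assume that it contains no negative flag.

For $\sigma<1$, Steps 1 and 3 in the proof of Theorem 4.1 use only flags inside $\mathcal I$ and the condition $|\mathcal I|\ge2^{1-j_*}$. Under this condition they give $\|u_-\|_{L_p(\mathcal I)}\le C\varphi_n$.

If $\mathcal I$ is shorter, choose $x_0\in I_{j_*}$ within $2^{-j_*}$ of $\mathcal I$. With $P$ as in Step 1, (B2) and Hölder's inequality give

$$\|u-u_{j_*}(x_0)\|_{L_p(\mathcal I)}\le C|\mathcal I|^{1/p-1/P}2^{-j_*(\sigma+1/P)}\le C\zeta_n\le C\varphi_n.$$

On such an interval we use the sign of $u_{j_*}(x_0)$. Altogether we obtain $\varsigma$ with at most $k$ jumps and $\|(\varsigma u)_-\|_p\le C\varphi_n$. This proves the upper bound.

For the lower bound, use the dense-zone priors from Theorem 4.2. The null prior is concentrated on $\mathcal H_0\subset\mathcal H_{0,k}$. Under the alternative prior, let $n_b\le D$ count the slots of block $b$ with $\theta_i=-1$. Then
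$$\int_bu_-^p\ge c\,n_bh^{sp+1}.$$
By (5.9), $u\ge cH^s$ on $[x_b+0.4H,x_b+0.5H]$, so the same lower bound holds for $\int_bu_+^p$.

A function $\varsigma$ with at most $k$ jumps is constant on all but at most $k$ blocks. Hence, with probability $1-o(1)$ and for all such $\varsigma$,

$$\|(\varsigma u)_-\|_p^p\ge c\,h^{sp+1}\Big(\sum_bn_b-kD\Big)\ge c\,\varphi_n^p.\qquad\square$$
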